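# Relative to an Oracle, $\Delta^p_k=\Theta^p_k$ for All $k\ge 2$ and the Polynomial Hierarchy is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the homogeneity assumption, model checking the interval logic $\mathsf{AB}$ is complete for $\Delta^p_2=\mathbf{P}^{\mathbf{NP}}$. For $\mathsf{\overline AB}$ the problem is hard for $\Theta^p_2=\mathbf{P}^{\mathbf{NP}[O(\log n)]}$ and needs only $O(\log^2 n)$ queries. It is not known whether such a gap follows from the usual hypothesis that the polynomial hierarchy is infinite. We show that no relativizing argument can derive it from that hypothesis. We construct an oracle relative to which the hierarchy is infinite and yet $\Delta^p_k=\Theta^p_k$ for every $k\ge2$. Relative to the same oracle, certifying the unsatisfiability of $n$-input circuits requires nondeterministic circuits of size $2^{\Omega(n)}$ for infinitely many $n$. Moreover, when formulas may refer to this oracle, model checking $\mathsf{AB}$ reduces in polynomial time to model checking $\mathsf{\overline AB}$.

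## 1 Introduction

This paper asks whether the adaptive queries made by model checking algorithms for interval temporal logics can be shown to be necessary.

Halpern and Shoham's logic HS [8] has a modality for each of Allen's relations between distinct intervals. Bozzelli, Molinari, Montanari, Peron, and Sala [3] proved that, under homogeneity, model checking its fragment $\mathsf{AB}$ (*meets* and *started-by*) is $\Delta^p_2$-complete. They placed $\mathsf{\overline AB}$ (*met-by* and *started-by*) between $\Theta^p_2$ and $\mathbf P^{\mathbf{NP}[O(\log^2n)]}$, and concluded that it is the easier logic. Similar distinctions occur among branching-time logics [16, 20].

A complexity gap is normally justified by showing that closing it would collapse the polynomial hierarchy. Kadin [14] did this for classes defined by a constant number of queries. For $\Theta^p_2$ versus $\Delta^p_2$, whether equality implies a collapse is a long-standing question, recorded for instance in [11].

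We answer it negatively for relativizing proofs, at all levels of the hierarchy at once. We build a single oracle relative to which:

1. $\Delta^p_k=\Theta^p_k$ for every $k\ge 2$;
2. $\Sigma^p_k\ne\Pi^p_k$ for every $k\ge1$;
3. for infinitely many $n$, unsatisfiability of polynomial-size oracle circuits with $n$ inputs has no nondeterministic oracle circuits of size $2^{n/200}$.

By the third item, even this nonuniform exponential strengthening of $\mathbf{NP}\ne\mathbf{coNP}$ cannot separate $\Theta^p_2$ from $\Delta^p_2$ by a relativizing argument. Relative to the oracle, nine fragments of HS, including $\mathsf{AB}$ and $\mathsf{\overline AB}$, have equivalent model checking problems. We make no claim about the unrelativized classes.

**Related work.** The classes $\Theta^p_k$ are studied in [22]. The class $\Theta^p_2$ is also obtained by allowing polynomially many parallel queries [5, 10], and Buss and Hay [5] separated it from $\Delta^p_2$ by an oracle. Adaptivity can be removed when the dependencies among queries are tree-like [6, 7].

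The closest earlier oracles make $\Delta^p_2$ collapse to a constant number of queries. That of Buhrman and Fortnow [4] keeps $\mathbf{NP}\neq\mathbf{coNP}$, and a recent one [24] keeps $\Sigma^p_2\ne\Pi^p_2$. By Kadin's theorem, the hierarchy is finite relative to both. We know of no earlier oracle with an infinite hierarchy and $\Theta^p_2=\Delta^p_2$.

Our proof borrows several ideas. Separating the hierarchy by alternating trees goes back to Sipser, Yao, and Håstad [21, 23, 9]. Nested random restrictions, accompanied by an auxiliary oracle that depends only on the restrictions made so far, come from Impagliazzo [13]; see also [12]. Lemma 4 adapts the switching lemmas for matchings [15, 18], using Razborov's encoding method [19, 1]. The final algorithm is a mind-change argument in the style of [2]. What we add is a distribution of matchings that simplifies every level of the hierarchy while keeping the levels distinct, together with a bound on the number of mind changes that survive it (Lemma 5).

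**Organization of the paper.** Section 2 fixes notation. Section 3 develops the restrictions and constructs the oracle. Section 4 gives the algorithm with logarithmically many queries. Section 5 proves the lower bounds and draws the consequences for model checking.

## 2 Preliminaries

**Relativized classes.** For an oracle $X$, let $\Sigma_j^X$ and $\Pi_j^X$ be the levels of the polynomial hierarchy relative to $X$, with $\Sigma_0^X=\Pi^X_0=\mathbf P^X$. The class $\Delta^X_{j+1}$ consists of the languages decided in polynomial time with queries to a set in $\Sigma^X_j$. For $\Theta^X_{j+1}$, only logarithmically many queries are allowed.

**Sentences and programs.** An *oracle circuit* is a Boolean circuit that may contain gates testing membership in the oracle. Its *size* is the length of its binary description. We use a standard encoding that allows padding, in which the size bounds the number of gates and wires, and in which replacing inputs by constants does not increase the size.

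A *$j$-sentence* is an oracle circuit whose inputs are divided into $j$ blocks. A $0$-sentence is true if it outputs 1. For $j\geq1$, a $j$-sentence is true if some assignment to its first block leaves a false $(j-1)$-sentence. Deciding the truth of $j$-sentences is $\Sigma^X_j$-complete. A *$\Sigma_j$ circuit* is a $j$-sentence with additional free inputs, so $\Sigma_1$ circuits are nondeterministic oracle circuits.

For $j\ge1$, a *$j$-program* is a Boolean circuit without inputs that may contain gates testing whether a string describes a true $j$-sentence. Its description includes $j$. Evaluating $j$-programs is $\Delta^X_{j+1}$-complete. For $j=1$, this is a circuit version of the problem SNSAT used in [3, 16].

There are fewer than $2^{t+1}$ sentences, and fewer than $2^{t+1}$ programs, of size at most $t$. Their values depend only on oracle strings of length at most $t$.

**Interval logics.** We use the semantics of [3]. A *track* of a finite Kripke structure is a nonempty finite path. A proposition letter holds on a track if it holds at all of its states; this is the homogeneity assumption. On a given track:

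- $\langle A\rangle\varphi$ holds if $\varphi$ holds on some track starting at its last state;
- $\langle\overline A\rangle\varphi$ holds if $\varphi$ holds on some track ending at its first state;
- $\langle B\rangle\varphi$ (resp., $\langle E\rangle\varphi$) holds if $\varphi$ holds on some proper prefix (resp., suffix).

A fragment is named by its modalities. Model checking asks whether a formula holds on all tracks starting at the initial state.

To relativize the problem, we allow atoms $X(p_1,\dots,p_m)$. Such an atom holds on a track if the string of truth values of the letters $p_1,\dots,p_m$ on that track belongs to $X$. We write $\mathrm{MC}^X(\mathsf F)$ for the resulting problem for a fragment $\mathsf F$. For $X=\emptyset$ it is the usual problem.

**The general picture.** Without an oracle, the known bounds are as follows [3, 17].

| Fragments | Model checking |
|---|---|
| $\mathsf{AB}$, $\mathsf{\overline AE}$, $\mathsf{A\overline AB}$, $\mathsf{A\overline AE}$ | $\Delta^p_2$-complete |
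| $\mathsf A$, $\mathsf{\overline A}$, $\mathsf{A\overline A}$, $\mathsf{\overline AB}$, $\mathsf{AE}$ | $\Theta^p_2$-hard, in $\mathbf P^{\mathbf{NP}[O(\log^2 n)]}$ |

Relative to our oracle, the two rows merge.

## 3 An oracle built from random matchings

The oracle encodes perfect matchings of large forests. Each matching is fixed gradually. Once enough of it has been fixed, programs of a given size become simple functions of the remainder. We then store information about these functions in strings too long for those programs to read. The stored information is independent of the remainder of the matching, which is what allows the hierarchy to stay infinite.

**Forests and matchings.** Fix $h\ge2$ and an integer $K$ that is sufficiently large in terms of $h$. Put
$$n=100\cdot2^K,\qquad S_0=1,\qquad S_i=2^{n^i}\quad(1\le i\le h+1).$$
Consider the forest with $S_{h+1}$ roots of height $h$, in which each node of height $i\geq 1$ has $S_i$ children of height $i-1$. Attach a loop to each leaf.

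The height of an edge is that of its upper endpoint, and loops have height 0. Thus a node of height $i$ has $S_i$ *down edges*, of height $i$. Unless it is a root, it also has one *up edge*, of height $i+1$.

A *matching* is a set of edges no two of which share a node. It is *perfect* if it covers every node. A perfect matching $M$ is encoded by putting into the oracle exactly the leaves that $M$ matches to their parents.

Call a leaf *marked* if it is in the oracle, and call any other node *marked* if none of its children is marked. By induction on height,
$$v\text{ is marked}\iff M\text{ matches }v\text{ to its parent}.\tag{1}$$

Given a matching $\alpha$, a node is *free* if $\alpha$ does not cover it. A *completion* of $\alpha$ is a perfect matching containing it. We call $\alpha$ *wide* if at least $2^{n/2}$ roots are free and every free node of positive height has at least $2^{n/2}$ free children.

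**Lemma 1.** *Let $\alpha$ be wide, and let $\tau$ be a set of fewer than $2^{n/2-1}$ edges such that $\alpha\cup\tau$ is a matching. Then $\alpha\cup\tau$ has a completion.*

*Proof.* Process the nodes by decreasing height. An uncovered node of positive height has a free child that $\tau$ does not cover, and no previous step has used that child. Match the two. Give each remaining leaf its loop. ∎

**Random extensions.** Fix a matching $\alpha$ and an integer $t$ with $16\le t\le2^{n/100}$. An *outcome* is a matching $\rho$ that covers only free nodes of $\alpha$. Give each edge of height $i$ the weight $(tS_i)^6$. Choose an outcome with probability proportional to the product of the weights of its edges. Lemmas 2–5 refer to this distribution.

We first show that many nodes remain free in $\alpha\cup\rho$.

**Lemma 2.** *Let $v$ be a free node of height $i\ge1$ with $m\ge2^{n/2}(tS_{i-1})^8$ free children. The probability that $v$ stays free but keeps fewer than $m/(tS_{i-1})^8$ free children is at most $\exp(-2^{n/2-2})$. The same bound holds for the roots, regarded as the children of a node of height $h+1$ that always stays free.*

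*Proof.* Condition on $v$ staying free. The weight of an outcome then factors over the subtrees of the free children and the rest of the forest, so these parts are independent.

Let $u$ be a free child. Deleting the edge at $u$ maps the matchings of its subtree that cover $u$ to matchings that do not. This map is at most $S_{i-1}$-to-one and divides the weight by $(tS_{i-1})^6$. Hence $u$ stays free with probability at least
$$\frac1{1+t^6S_{i-1}^7}\ \ge\ \frac{2}{(tS_{i-1})^{8}}.$$
The expected number $\mu$ of children that stay free is therefore at least $2m/(tS_{i-1})^8\ge 2^{n/2+1}$. By the Chernoff bound, fewer than $\mu/2$ stay free with probability at most $e^{-\mu/8}$. ∎

The next lemma isolates a counting argument that we use twice. A *hint* for an edge of height $\ell$ consists of $\ell$ and one of $(tS_\ell)^5$ possible values.

**Lemma 3.** *Let $\mathcal E$ be a set of outcomes. Suppose that to each $\rho\in\mathcal E$ we assign $t$ distinct edges $e_1,\dots,e_t\notin\rho$, each with a hint, so that $\rho^*=\rho\cup\{e_1,\dots,e_t\}$ is an outcome. If $\rho^*$ and the sequence of hints determine $\rho$, then $\Pr[\mathcal E]\le(2/t)^t$.*

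*Proof.* Fix a sequence of hints, with heights $\ell_1,\dots,\ell_t$. On the outcomes having these hints, the map $\rho\mapsto\rho^*$ is injective, and $\Pr[\rho]=\Pr[\rho^*]\prod_i(tS_{\ell_i})^{-6}$. Their total probability is thus at most $\prod_i(tS_{\ell_i})^{-6}$. Summing over all sequences of hints gives at most $\big(\sum_\ell (tS_\ell)^{-1}\big)^t\le(2/t)^t$. ∎

**Decision trees.** An *assignment* maps each node to an edge at that node, with no consistency requirement. Every perfect matching is an assignment. A *$j$-tree* is a decision tree on assignments that outputs a bit and queries only nodes of height at most $j$.

A *$j$-DNF* is a list of *terms*, each a matching with at most $2t$ edges, all of height at most $j$. It is true on $M$ if some term is contained in $M$.

**Lemma 4.** *Let $f$ be a $j$-DNF. With probability at least $1-(2/t)^t$, some $j$-tree of depth at most $2t$ agrees with $f$ on all completions of $\alpha\cup\rho$. The tree queries only nodes that occur in $f$.*

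*Proof.* On a completion $M$, start with $\pi=\alpha\cup\rho$ and repeat the following steps.

1. Find the first term $\tau$ that is *compatible* with $\pi$, meaning that $\pi\cup\tau$ is a matching. If there is none, output 0.
2. If $\tau\subseteq\pi$, output 1.
3. Otherwise call $\tau\setminus\pi$ a *block*. Query all endpoints of its edges, and add the answers to $\pi$.

Since $\pi\subseteq M$ throughout, the procedure computes $f(M)$. If the blocks contain fewer than $t$ edges in total for every $M$, we obtain the required tree by completing unused branches arbitrarily.

Otherwise, fix an $M$ for which they contain at least $t$ edges, and let $e_1,\dots,e_t$ be the first $t$ of these. The edges of a block share no node with the current $\pi$, and $\pi$ covers the nodes of all earlier blocks. So $\rho^*=\rho\cup\{e_1,\dots,e_t\}$ is an outcome.

The hint for $e_i$ gives its position in its term, a bit saying whether it ends its block, and the edges of $M$ at its endpoints. For height $\ell$ there are at most $2t\cdot2\cdot(2S_\ell)^2\le(tS_\ell)^5$ possibilities.

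We recover the blocks in order. Before each block, we know the union of the current $\pi$ and the edges $e_i$ not yet recovered. Initially this union is $\alpha\cup\rho^*$.

The current term $\tau$ is the first term compatible with this union. Indeed, earlier terms are already incompatible with $\pi$. Each unrecovered edge either belongs to $\tau$ or lies in a later block, in which case it avoids all nodes of $\tau$.

Once $\tau$ is known, the hints identify the edges $e_i$ of its block and the answers. We remove the former, insert the latter, and continue. In the end all the $e_i$ are known, and hence so is $\rho$. Lemma 3 applies. ∎

**Transcripts.** A shallow $j$-tree is still adaptive. By (1), a $\Sigma_j$ machine can verify that an edge of height at most $j$ belongs to $M$. This covers every answer in a $j$-tree except the up edge of a node of height $j$. We therefore treat that answer as a default, and count how many times the default can be corrected.

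**Definition 1.** Let $\gamma$ be a matching and $T$ a $j$-tree. A node is *hidden* if it is free in $\gamma$, has height $j$, and is not a root.

Let $x$ be an assignment that gives each node covered by $\gamma$ its edge in $\gamma$, and let $v_1,\dots,v_s$ be distinct hidden nodes, with $s\ge 0$. For $0\le i\le s$, obtain $x_i$ from $x$ by giving every hidden node outside $\{v_1,\dots,v_i\}$ its up edge. Let $\beta_i$ be the branch of $T$ followed by $x_i$.

We call $(x,v_1,\dots,v_s)$ a *transcript* for $T$ and $\gamma$ if, for $1\le i\le s$, the node $v_i$ is queried on $\beta_{i-1}$ and $x(v_i)$ is a down edge.

- Its *score* is $2s+b$, where $b$ is the output of $\beta_s$.
- Its *support* is the set of edges $x(v)$, where $v$ ranges over $v_1,\dots,v_s$ and the free, non-hidden nodes queried on $\beta_0,\dots,\beta_s$.
- It is *short* if these branches together query fewer than $t$ distinct free nodes.

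All edges of a support have height at most $j$. A short transcript has score less than $2t$ and fewer than $t$ edges in its support.

**Lemma 5.** *Let $T$ be a $j$-tree of depth at most $2t^2$. The probability that $\alpha\cup\rho$ is wide and some transcript for $T$ and $\alpha\cup\rho$ is not short is at most $(2/t)^t$.*

*Proof.* Fix such an outcome and such a transcript. Concatenate the queries of $\beta_0,\beta_1,\dots$, and let $u_1,\dots,u_t$ be the first $t$ distinct free nodes to appear. They all appear on the first $t$ branches: this is trivial if $s<t$, and otherwise those branches already query $v_1,\dots,v_t$. So they appear among the first $2t^3$ queries.

If $u_i$ is a leaf, let $e_i$ be its loop. Otherwise let $e_i$ join $u_i$ to a free child outside $\{u_1,\dots,u_t\}$, which exists by wideness. Then $\rho^*=\rho\cup\{e_1,\dots,e_t\}$ is an outcome, and $e_i$ has the same height $\ell$ as $u_i$. The hint for $e_i$ gives:

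- the position of the first query to $u_i$ in the concatenation;
- the index of $x(u_i)$ among the edges at $u_i$;
- a number $r\in\{0,\dots,t\}$ such that, among the first $t$ branches, $u_i$ is answered by its up edge before $\beta_r$ and by $x(u_i)$ from $\beta_r$ on.

There are at most $2t^3\cdot2S_\ell\cdot 2t\le(tS_\ell)^5$ possibilities.

To recover $\rho$, run $T$ repeatedly. The hints tell us when a query reveals the next node $u_i$, and how to answer all queries to that node. Until $u_t$ appears, every other queried node is covered by $\alpha\cup\rho$, so its answer can be read from $\alpha\cup\rho^*$. We thus find $u_1,\dots,u_t$, and deleting their edges from $\rho^*$ gives $\rho$. Lemma 3 applies. ∎

**The construction.** Let $t_k=2^{2^k}$. We build the oracle $O$ in *phases* $k=2,3,\dots$, grouped into consecutive finite *stages*.

Each stage has its own forest. Its height $h$ is chosen so that every value $h\geq2$ occurs in infinitely many stages. Its parameter $K$ is the number of its last phase, so that $t_K=2^{n/100}$. We take $K$ large enough in terms of $h$, and also large enough that the $\sigma$-th stage has at least $\sigma$ phases and $n$ exceeds every $t_k$ of the earlier stages.

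A node is named by $1^n$, $h$, and its address, which lists the index of its root and the successive child indices. The oracle contains three kinds of strings, distinguished by tags: names of leaves, *flags*, and *records*. Flags and records added in phase $k$ are longer than $t_k$. Strings that are never added are absent from $O$.

A stage starts with $\alpha=\emptyset$. Consider its phase $k$, and put
$$t=t_k,\qquad J=K-k+1.$$
When the phase begins, every string of length at most $t$ has been decided, except for the leaves of the current forest. So the value of any sentence or program of size at most $t$ is a fixed function of the perfect matching of that forest. In particular, each $0$-sentence of size at most $t$ is computed by a $0$-tree of depth at most $t$.

The phase has $J+1$ rounds. Each replaces $\alpha$ by $\alpha\cup\rho$ for a suitable outcome $\rho$.

*Round $j$, for $1\le j\le J$.* Every $(j-1)$-sentence of size at most $t$ already has a $(j-1)$-tree of depth at most $2t$. Given a $j$-sentence of size at most $t$, take these trees for all assignments to its first block. For each branch with output 0, take the set of its answers, and keep it if it is a matching. The answers have height at most $j$. We obtain a $j$-DNF that agrees with the sentence on all completions of $\alpha$. Choose $\rho$ so that the conclusion of Lemma 4 holds for all these DNFs.

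*Round $J+1$.* For $1\le j\le J$, a $j$-program $z$ of size at most $t$ tests at most $t$ sentences, each of size at most $t$. Composing their trees gives a $j$-tree $T_z$ of depth at most $2t^2$. Choose $\rho$ so that all transcripts for these trees and $\alpha\cup\rho$ are short.

In every round we also require that none of the events of Lemma 2 occurs.

Let $\gamma_k$ be the matching at the end of the phase. For each $1\le j\le J$, add to $O$:

- the flag $\langle1^t,j\rangle$;
- the record $\langle1^t,z,Y,c\rangle$, whenever $z$ is a $j$-program of size at most $t$ and some transcript for $T_z$ and $\gamma_k$ has support $Y$ and score $c$.

Each support can be written with $O(t^2)$ bits. This is clear if the names of leaves have length at most $t$. If they are longer, none of the trees makes a query, and all supports are empty.

After phase $K$, choose any completion $M$ of $\gamma_K$ and add to $O$ the leaves that it matches to their parents. This ends the stage.

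**Lemma 6.** *All the choices in the construction can be made, and $\alpha$ is wide throughout.*

*Proof.* A stage has at most $K^2$ rounds. The product of the values of $t$ over these rounds is at most
$$\prod_{k\le K}t_k^{\,K-k+2}\ \le\ t_K^{\sum_{i\ge0}(i+2)2^{-i}}\ =\ t_K^6 .$$
For $1\le i\le h+1$, the product of the factors $(tS_{i-1})^8$ over the whole stage is therefore at most
$$2^{0.48n}\,S_{i-1}^{8K^2}\ \le\ \sqrt{S_i}.$$
Initially each node of height $i$ has $S_i$ free children, and $\sqrt{S_i}\ge 2^{n/2}$. So, as long as the events of Lemma 2 have been avoided, $\alpha$ is wide and the hypothesis of that lemma holds in the next round.

The forest has $2^{O(n^{h+1})}$ nodes. For large $K$, the events of Lemma 2 thus have total probability less than $1/2$ in each round. The failure events of Lemma 4, or of Lemma 5, have total probability at most $2^{t+1}(2/t)^t<1/2$. Hence a suitable $\rho$ exists. The final completion exists by Lemma 1. ∎

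## 4 A $\Theta^O_{j+1}$ algorithm for $\Delta^O_{j+1}$ problems

Fix $j\ge1$. We evaluate a $j$-program by finding the largest score of a transcript whose support lies in the matching.

Say that a set $Y$ of edges of height at most $j$ is *confirmed* if the leaf of each loop in $Y$ is outside $O$ and the lower endpoint of every other edge in $Y$ is marked. By (1), this is equivalent to $Y\subseteq M$, where $M$ is the perfect matching of the relevant stage.

Being marked is a $\Pi_i^O$ property of nodes of height $i$, so being confirmed is a $\Pi^O_{j-1}$ property. Consequently the following predicate, with $t$ in unary, belongs to $\Sigma_j^O$:

> $Q(t,z,c)$: there are a confirmed set $Y$, written with $O(t^2)$ bits, and a number $c'$ with $c\le c'<2t$, such that $\langle1^t,z,Y,c'\rangle\in O$.

**Algorithm 1** (input: a $j$-program $z$).

1. Let $k_0\ge2$ be least such that $t_{k_0}\ge|z|$.
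2. Find $k\in\{k_0,\dots,k_0+j\}$ with $\langle1^{t_k},j\rangle\in O$, and put $t=t_k$.
3. By binary search, find the largest $c<2t$ such that $Q(t,z,c)$ holds.
4. Return $c\bmod 2$.

**Lemma 7.** *Algorithm 1 returns the value of $z$ relative to $O$, for all but finitely many $j$-programs $z$.*

*Proof.* Only the last $j-1$ phases of a stage lack a flag for $j$, and all but finitely many stages have at least $j$ phases. So step 2 succeeds whenever $z$ is long enough.

Let $M$ be the perfect matching of the stage containing phase $k$. It is a completion of $\gamma_k$, so the value of $z$ is $T_z(M)$. Call a transcript for $T_z$ and $\gamma_k$ *true* if its support is contained in $M$. Every transcript with $x=M$ is true, including the one with $s=0$. Step 3 therefore finds the largest score of a true transcript.

Take a true transcript with $s$ as large as possible. We may assume that $x=M$. Indeed, each answer on its branches is a default up edge, an edge of $\gamma_k$, or an edge of the support, and replacing $x$ by $M$ changes none of these.

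We claim that $\beta_s$ is the branch followed by $M$. Otherwise $\beta_s$ queries a node $v$ with $x_s(v)\ne M(v)$. This node must be hidden and outside $\{v_1,\dots,v_s\}$, and $M(v)$ must be a down edge. Then $(M,v_1,\dots,v_s,v)$ is a longer true transcript, a contradiction.

So every longest true transcript has score $2s+T_z(M)$. All other true transcripts have score less than $2s$. The parity of the largest score is thus $T_z(M)$. ∎

**Theorem 1.** *For every $j\ge1$, $\Delta^O_{j+1}=\Theta^O_{j+1}$.*

*Proof.* Since $t_{k+1}=t_k^2$, Algorithm 1 uses $t\le\max(16,|z|^2)^{2^j}$, which is polynomial in $|z|$. It runs in polynomial time and makes at most $j+1+\log_2(2t)=O(\log|z|)$ queries, all of which can be addressed to a $\Sigma_j^O$-complete set. A table handles the finitely many exceptions in Lemma 7. The claim follows because evaluating $j$-programs is $\Delta^O_{j+1}$-complete. ∎

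## 5 Non-collapse of the polynomial hierarchy relative to $O$

We now show that marked nodes of height $j$ cannot be recognized by small $\Sigma_j$ circuits. A certificate for such a circuit uses only edges of height at most $j$, whereas a marked node of height $j$ is covered by an edge of height $j+1$.

**Theorem 2.** *Let $j\ge1$, and consider a stage with height $h=j+1$ and parameter $n$. Relative to $O$, no $\Sigma_j$ circuit of size at most $2^{n/200}$ decides which nodes of height $j$ in its forest are marked.*

*Proof.* Let $t=t_K=2^{n/100}$, and let $M$ be the perfect matching chosen at the end of the stage. Suppose that $D$ is such a circuit, and consider the statement

> $\varphi$: there is an unmarked node $v$ of height $j$ such that $D(v)$ is true.

Being unmarked at height $j$ is expressed by a $\Sigma_j$ circuit of size polynomial in $n$. Merging its quantifier blocks with those of $D$ expresses $\varphi$, for every oracle, as a $j$-sentence of size $2^{n/200}n^{O(1)}$. This is at most $t$, since $K$ is large. By round $j$ of phase $K$, some $j$-tree $T$ of depth at most $2t$ computes $\varphi$ on all completions of $\gamma_K$. Since $D$ is correct, $T(M)=0$.

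There are more than $2t$ free roots in $\gamma_K$. Choose a free root $r$ whose component contains no node queried by $T$ on $M$. Let $v$ be the child to which $M$ matches $r$. Then $v$ is free in $\gamma_K$, has height $j$, and is marked. Hence $D(v)$ is true.

The $j$-sentence $D(v)$ has size at most $t$, so it agrees with a $j$-DNF on all completions of $\gamma_K$. Choose a term $\tau\subseteq M$ of this DNF. The edge of $M$ at $v$ has height $j+1$, so $\tau$ does not cover $v$. Moreover, $\tau$ covers at most $4t$ nodes, so $v$ has a free child $u$ that $\tau$ does not cover.

By Lemma 1, $\gamma_K\cup\tau\cup\{vu\}$ has a completion. Let $M'$ agree with that completion on the component of $r$, and with $M$ elsewhere. Then $M'$ is a completion of $\gamma_K$ containing $\tau$ and $vu$.

Under $M'$, the sentence $D(v)$ is true and, by (1), the node $v$ is unmarked. Thus $\varphi$ is true and $T(M')=1$. But $M$ and $M'$ agree at every node that $T$ queries on $M$, so $T(M')=0$. This is a contradiction. ∎

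Theorems 1 and 2 give the main result.

**Theorem 3.** *There is an oracle $O$ such that, for every $j\ge1$,*
$$\Delta^O_{j+1}=\Theta^O_{j+1}\qquad\text{and}\qquad\Sigma_j^O\ne\Pi_j^O.$$
*Moreover, for infinitely many $n$, no nondeterministic $O$-circuit of size $2^{n/200}$ decides unsatisfiability for the $O$-circuits with $n$ inputs and size at most $n^4$.*

*Proof.* The equalities are Theorem 1. The set of names of marked nodes of height $j$, taken over all parameters $n$ and $h=j+1$, belongs to $\Pi_j^O$. If it belonged to $\Sigma^O_j$, it would have $\Sigma_j$ circuits of size polynomial in $n$. This contradicts Theorem 2, as infinitely many stages have height $j+1$.

For the last claim, take $j=1$ and $h=2$. A node $v$ of height 1 has a name of length $O(n^3)$. It is marked exactly when the circuit that maps $y\in\{0,1\}^n$ to the oracle bit of the $y$-th child of $v$ is unsatisfiable. For large $n$ this circuit has size at most $n^4$. Its description depends on $v$ only through the constants spelling the address of $v$, so Theorem 2 applies. ∎

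To transfer the theorem to interval logics, we check that the upper bound of [3] and the lower bound of [17] hold relative to every oracle.

**Lemma 8.** *For every oracle $X$, the problems $\mathrm{MC}^X(\mathsf{A\overline AB})$ and $\mathrm{MC}^X(\mathsf{A\overline AE})$ are in $\Delta_2^X$, and the problems $\mathrm{MC}^X(\mathsf A)$ and $\mathrm{MC}^X(\mathsf{\overline A})$ are $\Theta_2^X$-hard.*

*Proof.* For $\mathsf{A\overline AB}$ we follow the algorithm of [3]. Process the subformulas $\langle A\rangle\varphi$ and $\langle\overline A\rangle\varphi$ from the inside out. For each state, ask whether a track satisfying $\varphi$ starts, or respectively ends, there. Finally, ask whether some initial track falsifies the whole formula. Given the earlier answers, a formula can be evaluated on all prefixes of a track in polynomial time relative to $X$. So these are $\Sigma_1^X$ queries, provided that short witnessing tracks exist.

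Define the *profile* of a prefix as the set of letters and $\langle B\rangle$-subformulas of $\varphi$ that hold on it. As the prefix grows, letters can only become false and $\langle B\rangle$-subformulas can only become true. A track thus exhibits at most $|\varphi|+1$ profiles.

The first state, last state, and profile of a prefix determine the truth of all subformulas on it, including oracle atoms. Together with the next state, they also determine the next profile. We may therefore cut out the segment between two prefixes with the same last state and profile. This leaves a witness with the same endpoints and of length at most $|W|(|\varphi|+1)$, where $W$ is the set of states. For $\mathsf{A\overline AE}$, use suffixes instead.

For hardness, note that satisfiability of propositional formulas with oracle atoms is $\Sigma_1^X$-complete. A $\Theta^X_2$ computation has polynomially many possible sequences of answers. By enumerating them, we express acceptance as a polynomial-size Boolean combination of statements "$F_i$ is satisfiable".

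Take a Kripke structure with all possible transitions. It has an initial state at which every letter holds and, for each letter $p$, a state at which only $p$ fails. Every valuation is realized by a track that starts and ends at the initial state. Hence, on any initial track, each of $\langle\overline A\rangle F_i$ and $\langle A\rangle\langle A\rangle F_i$ holds exactly when $F_i$ is satisfiable. Substituting either family of formulas into the Boolean combination gives the reduction. ∎

**Corollary 1.** *Relative to $O$, the polynomial hierarchy is infinite, and $\mathrm{MC}^O(\mathsf F)$ is $\Delta_2^O$-complete under polynomial-time many-one reductions for each $\mathsf F$ among $\mathsf A$, $\mathsf{\overline A}$, $\mathsf{A\overline A}$, $\mathsf{\overline AB}$, $\mathsf{AE}$, $\mathsf{AB}$, $\mathsf{\overline AE}$, $\mathsf{A\overline AB}$, and $\mathsf{A\overline AE}$. In particular, $\mathrm{MC}^O(\mathsf{AB})$ reduces to $\mathrm{MC}^O(\mathsf{\overline AB})$.*

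*Proof.* Each of these fragments contains $\mathsf A$ or $\mathsf{\overline A}$ and is contained in $\mathsf{A\overline AB}$ or $\mathsf{A\overline AE}$. Apply Lemma 8 and Theorem 3. ∎

## 6 Conclusions and future work

We have constructed an oracle relative to which logarithmically many queries are as powerful as polynomially many at every level of the polynomial hierarchy, while the hierarchy remains infinite. Kadin's theorem therefore has no relativizing extension to $\Theta^p_k$ versus $\Delta^p_k$. In particular, a proof that $\mathsf{AB}$ is harder to model check than $\mathsf{\overline AB}$, assuming only that the hierarchy is infinite, would have to be nonrelativizing.

Two questions remain open. The first is whether the construction can be made to withstand arithmetization, that is, whether it extends to algebraic oracles. The second is whether some oracle with an infinite hierarchy satisfies $\Theta^p_2=\mathbf P^{\mathbf{NP}[O(\log^2n)]}\neq\Delta^p_2$.
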